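# Cheaper at the Border — The Query Complexity of Approximating the dc-dist and the DBSCAN-Distance in General Metrics

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Beer et al. encode density-based clustering in two distances: the *dc-dist*, an ultrametric for DBSCAN without border points, and the *DBSCAN-distance*, which includes border points. We ask whether border points make the distance more or less expensive to obtain. For $n$ points of an arbitrary metric, accessed through distance queries, and density parameter $\mu\le n/10$, we determine the randomized query complexity of approximating both distances for every factor $c$, up to logarithmic factors. Both cost $\Theta(n^2)$ for $c<2$ and $\tilde\Theta(n^2/\mu)$ for $c\ge3$. For $2\le c<3$ they separate: the DBSCAN-distance costs $\tilde\Theta(n^2/\mu)$, whereas the dc-dist costs $\tilde\Theta(n^2/\mu^{2/3}+n\sqrt\mu)$. In this range, border points save a factor polynomial in $\mu$. Our algorithms keep $\mu$ exact and treat all radii $\varepsilon$ at once.

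**CCS CONCEPTS:** Theory of computation → Unsupervised learning and clustering; Sublinear time algorithms.

**KEYWORDS:** density-connectivity, border points, ultrametric, query complexity

## 1 INTRODUCTION

DBSCAN [11] links dense points into clusters and then attaches nearby non-dense points, called border points. Its variant DBSCAN\* [6] omits the second step. Beer et al. [4] turned each variant into a distance: the smallest radius at which two points share a cluster. DBSCAN\* gives the dc-dist, an ultrametric on which center-based clustering can be solved optimally [4, 10]. DBSCAN gives the DBSCAN-distance, which lacks this tree structure and needs a more involved algorithm. Both algorithms in [4] read all pairwise distances of the data.

Because these objects are distances, it makes sense to approximate them within a factor and to compare the costs. *What do border points cost?* One would expect the ultrametric to be the cheaper object. We show that, up to logarithms, it is never cheaper in the setting of Table 1, and for some factors it is much more expensive.

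| factor $c$ | DBSCAN-distance | dc-dist |
|---|---|---|
| $1\le c<2$ | $\Theta(n^2)$ | $\Theta(n^2)$ |
| $2\le c<3$ | $\tilde\Theta(n^2/\mu)$ | $\tilde\Theta(n^2/\mu^{2/3}+n\sqrt\mu)$ |
| $c\ge 3$ | $\tilde\Theta(n^2/\mu)$ | $\tilde\Theta(n^2/\mu)$ |

*Table 1: Queries that a randomized algorithm needs to $c$-approximate all pairs in a general metric, for $1\le\mu\le n/10$.*

For $\mu=\lfloor n/10\rfloor$ and $c=2$, the costs are about $n$ with border points and $n^{3/2}$ without them. The latter cost is also not monotone in $\mu$. It falls to about $n^{10/7}$ at $\mu=n^{6/7}$ and then rises again.

The gap comes from the ends of a path. Once the radius is doubled, an interior point can either be bypassed or has so many spare neighbors that a small sample shows it to be dense. An endpoint cannot be bypassed, and only the dc-dist requires it to be dense. Most of our work therefore goes into approximating the distance from every point to its $\mu$-th nearest neighbor.

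To our knowledge, earlier subquadratic algorithms with guarantees need geometric or distributional assumptions (Sec. 6). Ours use only the triangle inequality. Our contributions are:

- a 2-approximation of the DBSCAN-distance and a 3-approximation of the dc-dist from $O(n^2\log n/\mu)$ queries (Sec. 3);
- a 2-approximation of all core distances, and hence of the dc-dist, from $\tilde O(n^2/\mu^{2/3}+n\sqrt\mu)$ queries (Sec. 4);
- unconditional lower bounds for general metrics that match these up to logarithms for $\mu\le n/10$ (Sec. 5).

## 2 TWO DISTANCES AND THEIR COST

**Notation.** Let $(\mathcal X,d)$ be a metric space with $n\ge2$ points and let $1\le\mu\le n$. Each point $x$ *ranks* all points, itself included, by distance from $x$, with ties broken by index. Let $N_j(x)$ be the first $j$ of them and let $N(x)=N_\mu(x)$. The *core distance* $r(x)$ is the distance from $x$ to the point of rank $\mu$. By the triangle inequality,

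$$r(y)\le d(x,y)+r(x).\tag{1}$$

A *query* returns one value $d(x,y)$. *Reading the row* of $x$ means querying all distances from $x$. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log n$.

### 2.1 The dc-dist and the DBSCAN-Distance

**Definition 2.1** (after [4]). A *chain* from $p$ to $q\ne p$ is a sequence $p,v_1,\dots,v_m,q$ with $m\ge1$, in which points may repeat. Its *weight* is the maximum of $r(v_1),\dots,r(v_m)$ and the distances between consecutive points. The *DBSCAN-distance* $d_{db}(p,q)$ is the least weight of such a chain. The *dc-dist* also counts the core distances of the endpoints:

$$d_{dc}(p,q)=\max\{r(p),\,r(q),\,d_{db}(p,q)\}.\tag{2}$$

Both distances are $0$ for $p=q$.

Thus $d_{dc}$ is the minimax distance for the mutual reachability weights $\max\{d(x,y),r(x),r(y)\}$. For $p\ne q$, we have $d_{db}(p,q)\le\varepsilon$ exactly when $p$ and $q$ share a DBSCAN cluster at radius $\varepsilon$, where a border point belongs to every cluster it touches. The same holds for $d_{dc}$ and DBSCAN\*, taken without a minimum cluster size.

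### 2.2 The Cost of Approximation

An algorithm *$c$-approximates* a distance $D$ if it outputs a description of some $\hat D$ with $D\le\hat D\le cD$ on all pairs. Evaluating $\hat D$ must need no further queries. Approximating all core distances is defined in the same way.

**Theorem 2.2.** *Let $1\le\mu\le n/10$. Table 1 gives the number of queries necessary and sufficient to $c$-approximate $d_{db}$ and $d_{dc}$ with probability $2/3$ on every $n$-point metric. The upper bounds hold for all $\mu\le n$ with probability $1-1/n$, and they also bound the running time up to logarithmic factors. The approximation of $d_{dc}$ is an ultrametric, returned as a tree.*

The theorem combines Theorem 3.1, Corollaries 3.3 and 4.2, and Theorems 5.1 and 5.2. For $c<2$, the upper bound is to read all rows. Running times are treated in Appendix C.

The output serves all radii at once: its clustering at threshold $\varepsilon$ lies between the exact ones at $\varepsilon/c$ and $\varepsilon$. Also, for every $k$, an optimal $k$-center solution on the returned tree [4, 10] is a $c$-approximate solution under the true dc-dist.

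### 2.3 Sampling

Let $L=C\log n$ for a large constant $C$. To *sample at rate* $p$ is to keep each element independently with probability $\min\{1,p\}$. The *rescaled count* of a set is its number of sampled elements divided by this probability.

**Lemma 2.3.** *For a fixed set $T$, each of the following fails with probability at most $2e^{-L/3}$.*

*(a) If $|T|\ge s$, a sample at rate $L/s$ meets $T$.*

*(b) If $0<\eta\le s$, the rescaled count at rate $Ls/\eta^2$ is within $\eta\cdot\max\{1,|T|/s\}$ of $|T|$.*

*Proof.* Assume the rate is $p<1$. For (a), $(1-p)^s\le e^{-L}$. For (b) with $|T|\le s$, Bernstein's inequality bounds the failure probability by $2\exp(-p\eta^2/(2s+2\eta/3))$. For $|T|>s$, apply this bound with $|T|$ and $\eta|T|/s$ in place of $s$ and $\eta$. □

We call (b) *counting with accuracy $\eta$ at size $s$*. We apply the lemma polynomially often, always to sets that are fixed before the sample is drawn. Hence we may assume that every application succeeds, and that a sample at rate $p$ from $m$ elements has size $O(pm+L)$. Subroutines use the same $L$.

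Our algorithms assume $n\ge2\mu$. Otherwise we *pad* the space to $2\mu$ points with dummies at distance $M$ from everything, where $M$ is twice the largest entry of one row. Since $M$ is at least the diameter, this does not change $r$, $d_{db}$ or $d_{dc}$ on the original points.

**Definition 2.4** (Bracket). A *prefix* of $x$ is a set $N_j(x)$. We store it through its last point, so testing membership takes one query, although $j$ may be unknown. A *$g$-bracket* of $x$ is a pair of prefixes $I(x)\subseteq N(x)\subseteq J(x)$ with $|I(x)|\ge\mu-g$ and $|J(x)|\le\mu+g$. We write $\ell(x)$ and $u(x)$ for the distances from $x$ to their last points, so that $\ell(x)\le r(x)\le u(x)$.

**Lemma 2.5.** *Let $1\le g\le\mu$. Suppose we have a prefix $Q\subseteq N(x)$ with $|Q|\ge\mu-g$, and an estimate of $|Q|$ with error at most $g/10$. Then $O(Ln/g)$ queries yield a $(g/2)$-bracket of $x$. In particular, taking $Q=\emptyset$ and $g=\mu$, a $(\mu/2)$-bracket costs $O(Ln/\mu)$ queries.*

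This is selection by sampling in the style of [12]. Appendix A has the proof.

## 3 THE DBSCAN-DISTANCE FROM FEW ROWS

Sample a set $H$ of *hubs* at rate $2L/\mu$ and read their rows, using $O(Ln^2/\mu)$ queries. By Lemma 2.3, $H$ meets every $N(x)$ and every intersection $N(x)\cap N(y)$ of size at least $\mu/2$. We know $r(h)$ for each hub $h$, and (1) gives

$$h\in N(x)\ \Rightarrow\ r(h)\le2r(x).\tag{3}$$

Suppose we have bounds $\rho(x)\ge r(x)$ with $\rho=r$ on $H$. Define $\hat d_{db}$ and $\hat d_{dc}$ as in Definition 2.1, with two changes: $\rho$ replaces $r$, and every step between distinct points must have a hub as an endpoint. These estimates use only known values and are never too small.

**Theorem 3.1.** *The DBSCAN-distance can be 2-approximated with $O(n^2\log n/\mu)$ queries.*

*Proof.* Compute a $(\mu/2)$-bracket of every point and set $\rho=u$ outside $H$. Let $p,v_1,\dots,v_m,q$ be a chain of weight $\varepsilon=d_{db}(p,q)$, and pick a hub $h_i\in N(v_i)$ for each $i$. Then $d(p,h_1)$, $d(h_m,q)$ and all $\rho(h_i)$ are at most $2\varepsilon$. It remains to join $h_i$ to $h_{i+1}$ at weight $2\varepsilon$.

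If $|N(v_i)\cap N(v_{i+1})|\ge\mu/2$, the intersection contains a hub $h$. It lies within $2\varepsilon$ of both $h_i$ and $h_{i+1}$, and $\rho(h)\le2\varepsilon$ by (3). We use $h_i,h,h_{i+1}$.

Otherwise $N(v_i)\cup N(v_{i+1})$ has more than $3\mu/2$ points, all within $2\varepsilon$ of $v_i$. Since $|J(v_i)|\le3\mu/2$, we get $\rho(v_i)\le u(v_i)\le2\varepsilon$. We use $h_i,v_i,h_{i+1}$, whose steps have length at most $\varepsilon$ and $2\varepsilon$. □

### 3.1 Extension to the dc-dist

The estimate $\hat d_{dc}$ is the minimax distance of the graph with edges $\mathcal X\times H$ and weights $\max\{d(x,h),\rho(x),\rho(h)\}$. It is therefore an ultrametric, and Kruskal's algorithm builds its tree.

**Lemma 3.2.** *If $c\ge2$ and $\rho\le cr$, then $\hat d_{dc}\le c\,d_{dc}$.*

*Proof.* Let $\varepsilon=d_{dc}(p,q)$. Some chain from $p$ to $q$ has all steps and all core distances, including those of its endpoints, at most $\varepsilon$. Replace each step $a,b$ by $a,h,b$ for a hub $h\in N(b)$. The new steps and $\rho(h)$ are at most $2\varepsilon$, while $\rho(a),\rho(b)\le c\varepsilon$. □

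**Corollary 3.3.** *The dc-dist can be 3-approximated with $O(n^2\log n/\mu)$ queries.*

*Proof.* Let $\rho(x)=\min_{h\in H}\,(d(x,h)+r(h))$. By (1) and (3), $r\le\rho\le3r$, and $\rho=r$ on $H$. □

By (2), Theorem 3.1 and two more rows give a 2-approximation of any single value $d_{dc}(p,q)$. The only obstacle to obtaining all values is that we need all $n$ core distances.

## 4 CORE DISTANCES WITHIN FACTOR TWO

**Theorem 4.1.** *All core distances can be 2-approximated with $\tilde O(n^2/\mu^{2/3}+n\sqrt\mu)$ queries.*

With Lemma 3.2, this gives:

**Corollary 4.2.** *The dc-dist can be 2-approximated with $\tilde O(n^2/\mu^{2/3}+n\sqrt\mu)$ queries.*

For $\mu<8$ we read all rows, so let $\mu\ge8$. The algorithm maintains $g$-brackets and halves $g$ in each round. Narrower brackets cost more per point. To pay for them, we show that only $O(gn/\mu)$ unresolved points cannot be handled by a sampled neighbor.

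### 4.1 Hosts and Guides

Fix $g$-brackets with $1\le g\le\mu/2$. A point is *settled* if $u(x)\le2\ell(x)$, in which case $u(x)$ is a valid answer. Otherwise it is *open*. We use two facts repeatedly: $J(x)$ contains every $y$ with $d(x,y)<u(x)$, and $|J(x)\setminus I(x)|\le2g$.

**Definition 4.3.** Let $x$ and $z$ be open points, possibly equal.

- $z$ is a *host* of $x$ if $u(z)\ge u(x)$ and $d(x,z)\le u(z)/2$.
- $z$ is a *guide* of $x$ if $\ell(z)\le\ell(x)$ and $d(x,z)\le\ell(x)$.
- $x$ and $z$ *conflict* if $x\ne z$ and $d(x,z)\le\ell(x)+\ell(z)$.

Distinct open points with $I(x)\cap I(z)\ne\emptyset$ always conflict. A host tells us where the neighbors of $x$ can be, and a guide supplies points that are known to be close to $x$.

**Lemma 4.4.**

*(a) If $z$ is a host of $x$, then $x\in I(x)\subseteq J(z)$. If also $r(x)<u(x)/2$, then $N(x)\subseteq J(z)$.*

*(b) If $z$ is a guide of $x$, then all of $I(z)$ lies within $2\ell(x)$ of $x$. Moreover, $|I(z)\setminus I(x)|\le2g$ and $|I(x)\setminus I(z)|\le3g$.*

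*Proof.* (a) If $d(x,y)<u(x)/2$, then $d(z,y)<u(z)$, so $y\in J(z)$. This covers $I(x)$ because $\ell(x)<u(x)/2$, and it covers $N(x)$ if $r(x)<u(x)/2$.

(b) For $y\in I(z)$ we have $d(x,y)\le\ell(x)+\ell(z)\le2\ell(x)<u(x)$. So $I(z)\subseteq J(x)$, which gives the first bound. The second follows from $|I(x)|-|I(z)|\le g$. □

**Lemma 4.5.** *Let $W$ be a set of open points. Suppose that each has fewer than $g$ hosts in $W$, or that each has fewer than $g$ guides in $W$. Then every $U\subseteq W$ contains at most $3g|U|$ conflicting pairs, and $|W|\le14gn/\mu$.*

*Proof.* For hosts, take a conflicting pair with $u(x)\le u(z)$. Then $d(x,z)\le\ell(x)+\ell(z)<u(z)$, so $x\in J(z)$. If $x\in I(z)$, then $z$ is a host of $x$, and we charge the pair to $x$. Otherwise $x\in J(z)\setminus I(z)$, and we charge it to $z$.

For guides, take a conflicting pair with $\ell(z)\le\ell(x)$. Then $d(x,z)\le2\ell(x)<u(x)$, so $z\in J(x)$. Either $z\in I(x)$, which makes $z$ a guide of $x$, or $z\in J(x)\setminus I(x)$. We charge the pair to $x$.

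In both cases, each point is charged at most $3g$ times. Now suppose a point $y$ lies in $I(x)$ for $k$ points $x\in W$. These points conflict pairwise, so $\binom k2\le3gk$ and $k\le7g$. Hence $|W|\,\mu/2\le\sum_{x\in W}|I(x)|\le7gn$. □

To use the lemma, we sample *pivots* from the open points at rate $L/g$ and read their rows. By Lemma 2.3(a), the set of open points with no host among the pivots satisfies the hypothesis. So does the set of those with no guide among the pivots.

### 4.2 Small Spaces

**Lemma 4.6.** *If $n=2\mu$, all core distances can be 2-approximated with $\tilde O(\mu^{3/2})$ queries.*

*Proof.* Start with $(\mu/2)$-brackets and run rounds $g=\mu/2,\mu/4,\dots$, ending with the first round in which $g\le\sqrt\mu$. Each round first answers and discards the settled points, then samples pivots and reads their rows. This costs $O(L\mu^2/g)=O(L\mu^{3/2})$. By Lemma 4.5, at most $28g$ open points lack a pivot host, and at most $28g$ lack a pivot guide.

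*Rounds with $g>\sqrt\mu$.* We estimate each $|I(x)|$ within $g/10$. If $x$ has a pivot guide $z$, write

$$|I(x)|=|I(z)|+|I(x)\setminus I(z)|-|I(z)\setminus I(x)|.$$

The set $I(z)$ is known. By Lemma 4.4(b), we can count both differences with accuracy $g/20$ at size $3g$, which takes $O(L\mu/g)$ queries. For each of the at most $28g$ other points, we count $I(x)$ with accuracy $g/10$ at size $\mu$, which takes $O(L\mu^2/g^2)$ queries. Lemma 2.5 then gives $(g/2)$-brackets. The round costs $O(L\mu^2/g)$ in total.

*The last round.* Read the rows of the at most $56g$ points that lack a pivot host or a pivot guide. Every other open point $x$ has a pivot host $z^+$ and a pivot guide $z^-$. Let $R=J(z^+)\setminus I(z^-)$. By Lemma 4.4, the set $I(x)\cap I(z^-)$ has at least $\mu-3g$ points and lies in $J(z^+)$. Hence $|R|\le4g$.

Query the distances from $x$ to $R$. Let $\tau\ge2\ell(x)$ be the least radius within which $x$ has at least $\mu-|I(z^-)|$ points of $R$, or $\infty$ if there is none. All of $I(z^-)$ is also within $\tau$ of $x$, so $\tau\ge r(x)$. We answer $\min\{u(x),\tau\}$.

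If $r(x)\ge u(x)/2$, this is at most $2r(x)$. Otherwise $N(x)\subseteq J(z^+)$, so $R$ contains at least $\mu-|I(z^-)|$ points of $N(x)$. Then $\tau\le\max\{2\ell(x),r(x)\}\le2r(x)$. These steps cost $O(g\mu)=O(\mu^{3/2})$. □

### 4.3 Counting without Hosts

In a large space, a point with a pivot host $z$ can be passed to the small space $J(z)$. For the other points, we do not know where their neighbors are. We treat a neighbor differently according to how many of these points share it.

**Lemma 4.7.** *Let $\mu^{1/3}<g\le\mu/2$, and let $W$ be as in Lemma 4.5. Then $\tilde O(n^2/\mu^{2/3}+n\sqrt\mu)$ queries suffice to estimate $|I(x)|$ within $g/10$ for all $x\in W$.*

*Proof.* *Layers.* We first split $W$ into $O(\log n)$ layers, each of maximum conflict degree at most $14g$. Let $W'$ be the part not yet assigned. Count all conflict degrees in $W'$ with accuracy $g$ at size $14g$. One common sample from $W'$ suffices, so this needs $O(Ln/\mu)$ rows. The next layer consists of the points with estimate at most $13g$. It contains no point of degree above $14g$. It contains every point of degree at most $12g$, hence at least half of $W'$, because the average degree is at most $6g$.

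Fix a layer $U$. Sample *anchors* from $U$ at rate $\mu^{1/3}/g$ and read their rows. Since $|U|\le14gn/\mu$, this costs $\tilde O(n^2/\mu^{2/3})$. Call $y\in\mathcal X$ *covered* if $y\in I(z)$ for some anchor $z$, and let $\pi(y)$ be one such anchor. We estimate the covered and uncovered parts of each $I(x)$ within $g/20$ each.

*Covered points.* If $y$ is covered and $y\in I(x)$ with $x\in U$, then $x$ equals $\pi(y)$ or conflicts with it. This leaves at most $15g$ possibilities for $x$, and the row of $\pi(y)$ lists them. Draw one sample of the covered points at rate $400L\mu/g^2$, and query each sampled $y$ against its list. This counts the covered part of every $I(x)$ with accuracy $g/20$ at size $\mu$. The cost is

$$O\big(gn\min\{1,L\mu/g^2\}\big)=O(Ln\sqrt\mu).$$

*Uncovered points.* Let $f(x)$ be the number of uncovered points in $I(x)$. By Lemma 2.3(a), an uncovered point lies in $I(x)$ for fewer than $Lg/\mu^{1/3}$ points $x\in U$. Therefore

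$$\sum_{x\in U}f(x)\le Lgn/\mu^{1/3}.$$

First count $f(x)$ with accuracy $g/2$ at size $g$, at a total cost of $O(Ln^2/\mu)$. If the result is $\hat f(x)$, then $s(x)=2\hat f(x)+g$ satisfies $\max\{f(x),g\}\le s(x)\le3f(x)+2g$. Now count $f(x)$ with accuracy $g/20$ at size $s(x)$. This costs

$$O\Big(\frac{Ln}{g^2}\sum_{x\in U}s(x)\Big)=O\Big(\frac{L^2n^2}{g\mu^{1/3}}+\frac{Ln^2}{\mu}\Big),$$

which is $\tilde O(n^2/\mu^{2/3})$ because $g>\mu^{1/3}$. □

### 4.4 The Algorithm

**Algorithm 1: Core-Distances**

1. Set $g\leftarrow\mu/2$ and $V\leftarrow\mathcal X$. Compute $g$-brackets of all points.
2. Answer $u(x)$ for each settled $x\in V$ and remove it from $V$.
3. Sample pivots from $V$ at rate $L/g$ and read their rows.
4. For each pivot $z$, apply Lemma 4.6 to the subspace $J(z)$, padded to $2\mu$ points. Call its answers $\rho_z$.
5. For each $x\in V$ with a pivot host $z$, answer $\min\{u(x),\rho_z(x)\}$. Let $W$ be the rest of $V$.
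6. If $g\le\mu^{1/3}$, read the rows of $W$, answer exactly, and stop.
7. Compute $(g/2)$-brackets on $W$ by Lemmas 4.7 and 2.5. Set $V\leftarrow W$ and $g\leftarrow g/2$, and go to step 2.

*Proof of Theorem 4.1.* For correctness, only step 5 needs an argument. Core distances in a subspace are at least those in $\mathcal X$, so the answer is at least $r(x)$. If $r(x)\ge u(x)/2$, it is at most $2r(x)$. Otherwise $N(x)\subseteq J(z)$ by Lemma 4.4(a). Then $x$ has core distance $r(x)$ in $J(z)$ as well, so $\rho_z(x)\le2r(x)$.

For the cost, note that $g\ge1$ throughout, since $\mu\ge8$. Lemma 4.5 gives $|W|\le14gn/\mu$ in every round. Hence every round, including the first, starts with $|V|\le28gn/\mu$ and has $O(Ln/\mu)$ pivots. It follows that:

- steps 1 and 3, and the calls to Lemma 2.5 in step 7, cost $O(Ln^2/\mu)$;
- step 4 costs $\tilde O((n/\mu)\,\mu^{3/2})=\tilde O(n\sqrt\mu)$;
- step 6 costs $O(n^2/\mu^{2/3})$.

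Lemma 4.7 bounds the rest of step 7, and there are $O(\log n)$ rounds. □

## 5 LOWER BOUNDS

The following bounds hold for adaptive randomized algorithms that succeed with probability $2/3$ on every metric. The first theorem uses familiar constructions and is proved in Appendix B.

**Theorem 5.1.** *Let $\mu\le n/10$. For either distance, a $c$-approximation needs $\Omega(n^2)$ queries if $c<2$, and $\Omega(n^2/\mu)$ queries for every $c$.*

The second theorem separates the two distances.

**Theorem 5.2.** *Let $\mu\le n/10$ and $c<3$. A $c$-approximation of the dc-dist needs $\Omega(n^2/\mu^{2/3}+n\sqrt\mu)$ queries.*

We first prove the bound for core distances. The idea is to create many points whose core distance is $1$ or $3$, depending on a random fluctuation in their number of neighbors. Points with a common neighbor are within distance $2$ and add to each other's counts. So a group of $\gamma$ such points needs fluctuations of order $\gamma$, which takes $\gamma^2$ random neighbors per point.

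**Proposition 5.3.** *Let $8000\le\mu\le n/5$ and $c<3$. A $c$-approximation of all core distances needs $\Omega(n^2/\mu^{2/3}+n\sqrt\mu)$ queries.*

*Proof.* *The metric.* Take $G=\lfloor n/(5\mu)\rfloor$ groups of $\gamma$ *candidates* each, and put $t=G\gamma$ and $s=\gamma^2$. All other points are *witnesses*. Some candidate–witness pairs are *linked*, and no witness is linked to two different groups. The distance is

- $1$ for a linked pair;
- $2$ for two witnesses, or two candidates of the same group;
- $3$ otherwise.

The triangle inequality could fail only along two links with a common endpoint. Their other endpoints are at distance $2$, so this is a metric.

Each group has $\mu-s$ witnesses of its own that are linked to all its members. Further links go to a *pool* of $P$ witnesses, in one of two ways.

- **(A)** $\gamma=\lfloor\sqrt\mu\rfloor$. Each group has its own pool of size $P=4s$. Each pair of a member and a pool witness is linked independently with probability $1/4$.
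- **(B)** $\gamma=\lfloor\mu^{1/3}\rfloor$. All groups share one pool of size $P=2ts$. Independently, each pool witness is linked with probability $1/2$ to one uniformly random candidate, and otherwise to none.

Each construction uses at most $5G\mu\le n$ points, and the remaining points are unlinked witnesses. In both, $\gamma\ge20$. Let $\mathcal D$ be either distribution.

*One candidate.* Fix a candidate $x$ and let $Z$ be its number of links to the pool. The ball of radius $1$ around $x$ has $1+\mu-s+Z$ points, and the ball of radius $2$ has $\gamma+\mu-s+Z$ points. Hence $r(x)=1$ if $Z\ge s$, and $r(x)=3$ if $Z<s-\gamma$.

Condition on the links of all other candidates. In (A), call every witness in the pool of $x$ *free*. In (B), call a pool witness free if it is not linked to another candidate. Then $x$ is linked to each free witness independently with probability $a$, where $a=1/4$ in (A) and $a=1/(t+1)$ in (B). In both cases, $a\le\min\{1/2,\,2s/P\}$.

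Let $\theta=10/\gamma\le1/2$, and obtain $\mathcal D^\pm$ from $\mathcal D$ by replacing this conditional probability with $(1\pm\theta)a$. Under $\mathcal D^\pm$, the variable $Z$ is binomial with mean $s\pm10\gamma$ and variance at most $1.5\gamma^2$. By Chebyshev's inequality, $r(x)=1$ under $\mathcal D^+$ and $r(x)=3$ under $\mathcal D^-$, each with probability at least $0.98$.

Consider the event that the answer for $x$ is below $3$. Its probability exceeds $0.65$ under $\mathcal D^+$ and is below $0.35$ under $\mathcal D^-$. One of these differs by at least $0.15$ from its probability under $\mathcal D$. By Pinsker's inequality, the Kullback–Leibler divergence of the run under $\mathcal D$ from the run under that distribution is at least $0.045$.

To bound this divergence from above, reveal the algorithm's coins and the links of all other candidates. These have the same law in both runs. After that, only the first query between $x$ and each free witness has a random answer. With $b=(1\pm\theta)a\in[a/2,\,3/4]$, each such query contributes at most

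$$\frac{(a-b)^2}{b(1-b)}\le8a\theta^2\le\frac{1600}{P}.$$

By the chain rule, the expected number of queries between $x$ and witnesses under $\mathcal D$ is $\Omega(P)$.

*All candidates.* The distribution $\mathcal D$ does not depend on $x$, and the queries counted for different candidates are distinct. The total is therefore $\Omega(tP)$. In (A), $tP=4G\gamma^3=\Omega(n\sqrt\mu)$. In (B), $tP=2G^2\gamma^4=\Omega(n^2/\mu^{2/3})$. □

*Proof of Theorem 5.2.* For $\mu<16000$, Theorem 5.1 already gives $\Omega(n^2)$. Otherwise, take the instances above with $\lfloor n/2\rfloor$ points and parameter $\lceil\mu/2\rceil$. Give each point $x$ a twin $\bar x$ at distance $1$, and let all other pairs inherit the distance of their originals. If $n$ is odd, add one point at distance $3$ from everything.

The result is a metric, and a query to it costs at most one query to the original. Balls of radius $1$ and $2$ double in size. So the core distance of $x$ for parameter $\mu$ equals its original core distance $r(x)\ge1$, and $d_{dc}(x,\bar x)=r(x)$. A $c$-approximation of the dc-dist thus $c$-approximates all original core distances, and the bound of Proposition 5.3 applies. □

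## 6 RELATED WORK

We first discuss density-based clustering and then the sublinear algorithms whose tools we use.

### 6.1 Density-Connectivity

Both distances are due to Beer et al. [4], who compute the dc-dist in $\tilde O(n^2)$ time. Its tree is the hierarchy behind HDBSCAN [6]. Draganov et al. [10] solve center-based objectives on this tree in sorting time, which leaves its construction as the bottleneck.

Faster exact and approximate algorithms exist in fixed Euclidean dimension [5, 13] and for low doubling dimension [21]. Sandwich guarantees go back to Gan and Tao [13]. They keep core points exact and relax only connectivity, whereas approximating the distances relaxes the radius in both.

The closest algorithm to Sec. 3 is DBSCAN++ [16], which reads the rows of sampled points and links them to their neighbors. SNG-DBSCAN [17] samples pairs instead. The guarantees of both are statistical and concern one density level.

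### 6.2 Sublinear Algorithms and Nearest Neighbors

Indyk [15] showed that finding an approximate metric minimum spanning tree takes $\Omega(n^2)$ queries, in line with Table 1 at $\mu=1$. Sublinear estimates are known for the weight of that tree [8], the cost of the $k$-nearest-neighbor graph [9], and the cost of facility location, the last through sampled neighborhood radii [3]. These works estimate a sum, while we need a guarantee for every point.

For $\mu=n$, core distances are eccentricities. In graphs, these can be approximated in near-linear time within $2+\delta$ [2] and within $2$ [7]. Theorem 4.1 obtains the factor $2$ for every rank $\mu$ in the metric query model. Proposition 5.3 shows that near-linear cost is impossible for intermediate ranks.

Several of our ingredients are standard. Hitting sets for nearest neighborhoods appear in [1]. The factor $3$ from passing through a neighbor's neighborhood is used, for example, in [14]. The $\Omega(n^2/\mu)$ bound is the usual one for same-cluster queries [20], and the divergence argument is the change of measure used for bandits [19]. We believe that the factor $2$ for the DBSCAN-distance, the algorithm of Sec. 4, and the matching instances of Sec. 5 are new.

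## 7 CONCLUSION

For general metrics and $\mu\le n/10$, we determined up to logarithms how many queries each density-connectivity distance needs at every approximation factor. The two differ only for $2\le c<3$, where border points make the problem easier. The extra cost of the dc-dist lies entirely in certifying the core distances of endpoints.

The results have three limits. The savings require $\mu$ to grow with $n$, and we have not evaluated the algorithms experimentally. We do not claim tightness for $\mu>n/10$. Finally, the upper bounds apply to Euclidean data of any dimension, but the lower bounds use non-Euclidean metrics. Whether the separation persists for Euclidean inputs is open.

## A PROOF OF LEMMA 2.5

*Proof.* If $g\le20$, read the row of $x$ and take $I(x)=J(x)=N(x)$. Otherwise, sample $\mathcal X$ at rate $200L/g$ and query the distances from $x$ to the sample.

For a sampled $y\notin Q$, estimate its rank as the estimate of $|Q|$ plus the rescaled count of the points after $Q$, up to and including $y$. Estimated ranks increase with true ranks. Each set $N_j(x)\setminus Q$ with $j\le\mu+g$ has at most $2g$ points, so it is counted within $g/10$. Thus the estimated rank is within $g/5$ of the true rank whenever the latter is at most $\mu+g$.

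Each of the windows $[\mu-g/2,\ \mu-2g/5]$ and $[\mu+2g/5,\ \mu+g/2]$ contains at least $g/20$ ranks, and therefore a sampled point.

Let $J(x)$ end at the first sampled $y\notin Q$ with estimate at least $\mu+g/5$. The sampled point in the upper window qualifies, so $|J(x)|\le\mu+g/2$. The error bound then gives $|J(x)|\ge\mu$.

Let $I(x)$ end at the last sampled $y\notin Q$ with estimate at most $\mu-g/5$, or let $I(x)=Q$ if there is none. Such a $y$ precedes the end of $J(x)$, so the error bound gives $|I(x)|\le\mu$. The sampled point in the lower window either lies in $Q$ or qualifies, so $|I(x)|\ge\mu-g/2$. □

## B PROOF OF THEOREM 5.1

*Proof.* *Factors below 2.* Split the points into two halves, with distance $1$ inside each half. Give each crossing pair distance $1$ or $2$. Every such assignment is a metric with $r\le1$. For fixed $p$ and $q$ in different halves, both $d_{db}(p,q)$ and $d_{dc}(p,q)$ equal $1$ if some crossing pair has distance $1$, and $2$ otherwise. The algorithm therefore computes the OR of $\lfloor n^2/4\rfloor$ bits, which takes $\Omega(n^2)$ queries.

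*Arbitrary factors.* Form $k=\lfloor n/(2\mu)\rfloor\ge5$ groups with $\mu$ fixed members each. Each of the at least $n/2$ other points joins a uniformly random group, independently. Distances are $1$ within groups and $c+1$ between groups. Both $d_{db}$ and $d_{dc}$ equal this metric, so a $c$-approximation reveals the group of every point.

Fix a randomly assigned point $x$, the groups of all other points, and the algorithm's coins. A query involving $x$ now tests whether $x$ lies in one particular group. Consider the run in which all these tests are negative. If the algorithm names the group of $x$ correctly using at most $j$ tests, then that group is among the first $j$ tested in this run or is the one this run outputs. This has probability at most $(j+1)/k$.

Taking $j=\lfloor k/2\rfloor-1$ shows that $x$ is involved in at least $\lfloor k/2\rfloor$ queries with probability at least $2/3-1/2$. Each query involves two points, so the expected number of queries is $\Omega(nk)=\Omega(n^2/\mu)$. □

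## C RUNNING TIME

We count a query or an arithmetic operation as one step. Samples are drawn by geometric skips, in time near-linear in their size. Pivot hosts, pivot guides, covered points and conflict lists are found by scanning rows that have been read. Sorting and Kruskal's algorithm add a logarithmic factor. The description of $\hat d_{db}$ consists of the hub rows and $\rho$. For $c<2$, taking $H=\mathcal X$ gives both distances exactly.

The remaining step is to list $R=J(z^+)\setminus I(z^-)$ in Lemma 4.6 without scanning all $2\mu$ points. For each pivot $z$, store $I(z)$ and $J(z)$ as bit vectors, with Karp–Rabin fingerprints [18] of all dyadic intervals. This takes $\tilde O(\mu)$ time per pivot. By Lemma 4.4, $|I(z^-)\setminus J(z^+)|\le2g$, so the two vectors differ in at most $6g$ positions. Descending only into intervals with different fingerprints lists these positions in $\tilde O(g)$ time, with high probability.
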